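# Stochastic leverage effect under volatility bursts: a minimax analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic leverage effect is the standardized covariation of a log-price and its variance. Its minimax estimation rate is determined when the drifts and the variance are bounded, while the volatility of volatility is bounded only in $L^q([0,1])$, $q\ge2$. The loss is counted where the denominator is bounded away from zero. Let $m=n$ for $n$ exact equidistant returns, and $m\sim\sqrt n$ under independent i.i.d. noise with bounded sixth moment. The rate is $m^{-1/4}$ for $q>3$ and $(\log m/m)^{(q-2)/(2q-2)}$ for $2\le q\le3$. One estimator attains it without knowledge of $q$. Polynomial plug-in estimators of the usual degrees, including the Fourier estimator with any deterministic cutting frequencies, have best rate exactly $m^{-2(q-2)/(5q-4)}$ for $2\le q\le4$. They lose a power of $m$ whenever $2<q<4$.

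## 1 Introduction

Asset prices and their volatility tend to move in opposite directions. For a log-price $p$ with variance process $\sigma^2$, Aït-Sahalia and Jacod (2014) measure this dependence over a time window, here $[0,1]$, by

$$R=\frac{\eta}{\sqrt{\mathrm{IV}\cdot\mathrm{VV}}},\qquad \eta=\langle p,\sigma^2\rangle_1,\quad \mathrm{IV}=\langle p\rangle_1,\quad \mathrm{VV}=\langle\sigma^2\rangle_1. \tag{1}$$

Curato and Sanfelici (2022) call $R$ the *stochastic leverage effect*. Their Fourier estimator (FESL) replaces $\eta$, IV and VV by a cubic, a quadratic and a quartic form in the returns. They prove its consistency without noise under moment conditions that include $\mathbb E\sup_t|\gamma(t)|^4<\infty$, where $\gamma$ is the diffusion coefficient of $\sigma^2$.

Their model has no jumps. Following Christensen, Oomen and Podolskij (2014), they regard apparent jumps in tick data as short bursts of volatility. But a diffusive movement of $\sigma^2$ of height $J$ and duration $h$ requires $|\gamma|$ of order $J/\sqrt h$. A guarantee stated through $\sup|\gamma|$ therefore says little about bursts. We replace the supremum by a bound on $\int_0^1|\gamma|^q\,dt$ and ask two questions. How accurately can $R$ be estimated? How much of that accuracy is available to an estimator built like the FESL?

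For locally bounded $\gamma$, usually with further regularity, both $\eta$ and VV can be estimated at rate $n^{-1/4}$ without noise and $n^{-1/8}$ with noise. See Wang and Mykland (2014), Vetter (2015), Li, Liu and Zhang (2022) and Xiong, Chen and Wang (2025). Mancino and Toscano (2022) and Toscano et al. (2022) obtain the noise-free rate for Fourier estimators. Hoffmann (2002) proves a parametric lower bound of order $n^{-1/4}$.

The closest minimax study is Liu (2026), who finds the rates for $\eta$ and VV under price jumps. There the prices are noise-free, $\gamma$ is bounded, and the upper bound for VV assumes time regularity of the coefficients. We know of no earlier minimax result in which $\gamma$ is controlled only by an integral.

Our answers, under the assumptions of Section 2, are as follows. The effective sample size $m$ is $n$ without noise and about $\sqrt n$ with noise.

| Range of $q$ | Best rate, all estimators | Best rate, polynomial plug-in estimators |
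|---|---|---|
| $q=2$ | $1$ | $1$ |
| $2<q\le3$ | $(\log m/m)^{\frac{q-2}{2q-2}}$ | $m^{-\frac{2(q-2)}{5q-4}}$ |
| $3<q<4$ | $m^{-1/4}$ | $m^{-\frac{2(q-2)}{5q-4}}$ |
| $q\ge4$ | $m^{-1/4}$ | $m^{-1/4}$ |

Every entry is sharp up to constants. The usual rate is attainable exactly when $q>3$, and by polynomial plug-in exactly when $q\ge4$. The difficulty lies in the denominator of (1), since $\eta$ can be estimated at rate $m^{-1/4}$ for every $q>2$.

The threshold 3 echoes the efficiency bound of Reiß (2011) for a quadratic variation observed with noise. That bound involves the integrated cube of a Hölder continuous diffusion coefficient. Here, with no smoothness, a bound on the integrated cube just fails to give the usual rate: at $q=3$ the factor $(\log m)^{1/4}$ is unavoidable. The gap between the two columns is analogous to the one that Cai and Low (2005) found for quadratic functionals in Gaussian sequence models.

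Section 2 presents the model, the lower bound and the adaptive estimator. Section 3 treats plug-in estimators, and Section 4 summarizes. The proofs are collected in the Appendix.

## 2 Estimation of the stochastic leverage effect in the presence of bursts

On a space with filtration $(\mathcal F_t)$, let

$$dp=a\,dt+\sigma\,dW,\qquad d\sigma^2=b\,dt+\gamma\,dZ,\qquad d\langle W,Z\rangle=\rho\,dt,$$

where $W$ and $Z$ are Brownian motions. Fix $q\ge2$ and $K\ge2$.

- **(A1)** The processes $a,b,\sigma,\gamma,\rho$ are adapted and continuous. Almost surely, $|a|,|b|,\sigma^2\le K$ on $[0,1]$ and $\int_0^1|\gamma|^q\,dt\le K$.

We observe $\tilde p_j=p(j/n)+\zeta_j$ for $0\le j\le n$. In the *noise-free scheme*, $\zeta_j=0$ and we put $s=1$. In the *noisy scheme* we put $s=\lfloor\sqrt n\rfloor$ and assume:

- **(A2)** The $\zeta_j$ are i.i.d., independent of $\mathcal F_1$, and $\mathbb E\zeta_j^6\le K$.

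In both schemes, set
$$m=\lfloor n/s\rfloor,\qquad \Delta=s/n,\qquad t_i=i\Delta,\qquad \theta=1-2/q.$$

Fix $\kappa\in(0,1/6]$. The risk of an estimator, that is, of a measurable function of the observations, is

$$\mathcal R_q(\hat R)=\sup\ \mathbb E\Big[\big(|\hat R-R|\wedge1\big)\mathbf 1\{\mathrm{IV}\ge\kappa,\ \mathrm{VV}\ge\kappa\}\Big].$$

The supremum runs over all models satisfying (A1) and, in the noisy scheme, (A2).

### 2.1 Lower bound

Define

$$r_m(q)=\begin{cases}(\log m/m)^{(q-2)/(2q-2)},&2\le q\le3,\\ m^{-1/4},&q>3.\end{cases}$$

**Theorem 2.1.** *Let $q\ge2$, $K\ge2$ and $0<\kappa\le1/6$. In either scheme there is $c>0$ such that, for all large $n$, every estimator satisfies $\mathcal R_q(\hat R)\ge c\,r_m(q)$. In particular, no estimator is uniformly consistent when $q=2$.*

For $q\le3$ the obstacle is a single burst that returns to its starting level. Assumption (A1) allows $J^2\asymp h^\theta$, and the burst adds about $J^2$ to VV. If its location is unknown, it cannot be detected while $J^2hm$ is a small multiple of $\log m$.

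**Remark 2.2.** The proof uses only driftless models and, in the noisy scheme, one fixed Gaussian noise law. Each model has bounded continuous coefficients, so it satisfies the assumptions of Curato and Sanfelici. For $q\le3$ the bound on $\gamma$ grows with $n$. The theorem thus limits uniform extensions of their consistency result, and does not contradict it.

### 2.2 An adaptive estimator

We first form proxies for $\sigma^2(t_i)$ and $p(t_i)$. If $s=1$, let $w_1=\sqrt n$. Otherwise let $w_j$ be proportional to $\min(j-1,s-j)$, with $\sum_{j=1}^sw_j^2=n$. For $0\le i<m$, put

$$X_i^\sigma=\Big(\sum_{j=1}^sw_j(\tilde p_{is+j}-\tilde p_{is+j-1})\Big)^2,\qquad X_i^p=\frac1s\sum_{j=1}^s\tilde p_{is+j}.$$

Outside an event of small probability, these proxies agree with sequences $X$ of the following type.

- **(A3)** For a filtration $(\mathcal G_t)$, let $U$ be a continuous semimartingale whose drift coefficient is bounded by $B$. Its martingale part $M$ has $d\langle M\rangle=g^2dt$, where $g\ge0$ and $\langle M\rangle_1$ is bounded. The variable $X_i$ is $\mathcal G_{t_{i+1}}$-measurable and equals $U(t_i)+\beta_i+\xi_i$, where $\beta_i$ is $\mathcal G_{t_i}$-measurable and
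$$|\beta_i|\le B\sqrt\Delta,\qquad \mathbb E[\xi_i\mid\mathcal G_{t_i}]=0,\qquad \mathbb E[e^{|\xi_i|/B}\mid\mathcal G_{t_i}]\le2.$$

We estimate $\langle U\rangle_1$ through Itô's formula, as Kutoyants (2020) does for a hidden process using a fixed kernel. Let $\tau\le m$ be a stopping index. Let $(F_i)_{\tau\le i\le m}$ be a filter such that both $F_i$ and $u_i=F_{i+1}-F_i$ are known at time $t_i$. Define

$$\hat Q(X)=\sum_{i=\tau}^{m-1}u_i\,(2X_i-F_i-F_{i+1}). \tag{2}$$

Write $e_i=U(t_i)-F_i$, and $e(t)=U(t)-F_{i+1}$ on $(t_i,t_{i+1}]$. The $i$-th summand in (2) is $e_i^2-(e_i-u_i)^2+2u_i(\beta_i+\xi_i)$. Itô's formula for $e^2$ therefore gives

$$\hat Q(X)-\int_{t_\tau}^{t_m}g^2dt=e_\tau^2-e_m^2+2\sum_{i=\tau}^{m-1}u_i(\beta_i+\xi_i)+2\int_{t_\tau}^{t_m}e\,dU. \tag{3}$$

This identity needs no regularity of $g$, and it holds for nonlinear filters. We choose a filter that speeds up during a burst.

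Let $\mathcal K$ be the set of powers of two in $[\log m,\sqrt m]$, with smallest and largest elements $k_-$ and $k_+$. For a constant $A$, put

$$\varepsilon_k=A\sqrt{\frac{1+\log(k_+/k)}{k}},\qquad \bar X_{i,k}=\frac1k\sum_{j=i-k}^{i-1}X_j.$$

Let $k(x)$ be the smallest $k\in\mathcal K$ with $\varepsilon_k\le|x|$, and let $k(x)=k_+$ if there is none.

**Step 1 (pilot).** For $i\ge k_-$, let $k_i$ be the largest element of $\mathcal K$ not exceeding $i$. Start from $\bar X_{i,k_i}$ and project successively on $[\bar X_{i,k}-\varepsilon_k,\bar X_{i,k}+\varepsilon_k]$ for $k=k_i,k_i/2,\dots,k_-$. Call the result $L_i$. This is a one-sided variant of the method of Lepski, Mammen and Spokoiny (1997).

**Step 2 (start).** Let $\tau$ be the first $i$ such that $|\bar X_{i,k}-\bar X_{k,k}|>3\varepsilon_k$ for some $k\in\mathcal K$ with $k\le i$. If this does not occur before $k_+$, let $\tau=k_+$.

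**Step 3 (filter).** Put $F_\tau=L_\tau$ and

$$F_{i+1}=F_i+\frac{L_i-F_i}{k(L_i-F_i)}. \tag{4}$$

**Proposition 2.3.** *Assume (A3), let $A$ exceed a constant depending only on $B$, and put $H(x)=x^3\sqrt{\log(\mathrm e+x)}$. For all large $m$ and all $1\le\lambda\le\sqrt m/\log m$, the estimator (2) with the filter (4) satisfies $\mathbb E(\hat Q(X)-\langle U\rangle_1)^2\le C\mathcal E$, where $C=C(A,B)$ and*

$$\mathcal E=\frac1{\sqrt m}\Big(1+\mathbb E\int_0^1H(g)\mathbf 1_{\{g\le\lambda\}}dt\Big)+\mathbb E\Big(\int_0^1g^2\mathbf 1_{\{g>\lambda\}}dt\Big)^2.$$

The level $\lambda$ does not enter the estimator. We now set

$$\hat\eta=\tfrac12\big[\hat Q(X^p+X^\sigma)-\hat Q(X^p)-\hat Q(X^\sigma)\big],\qquad \hat R=\frac{\hat\eta}{\sqrt{\hat Q(X^p)\,\hat Q(X^\sigma)}}. \tag{5}$$

Here and below, such a ratio is zero if the product under the root is not positive.

**Theorem 2.4.** *Let $A$ exceed a constant depending only on $K$. In either scheme and for every $q\ge2$, the estimator (5) with the filter (4) satisfies $\mathcal R_q(\hat R)\le C\,r_m(q)$ for all large $n$, where $C=C(q,K,\kappa,A)$.*

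The estimator depends on the scheme and on $K$, but not on $q$ or on the noise law.

## 3 Limits of plug-in estimation

A *polynomial plug-in estimator* is a statistic

$$\hat R=f_3\big/\sqrt{f_2f_4},$$

where $f_r$ is a real polynomial of degree at most $r$ in $\tilde p_0,\dots,\tilde p_n$. The coefficients are deterministic and may depend on $n,q,K,\kappa$. We do not require the three polynomials to estimate anything separately, so their errors may cancel in the ratio.

This class contains the FESL, with separate deterministic cutting frequencies in each component. It contains the variance-corrected version of Curato and Sanfelici for every deterministic correction coefficient. It also allows arbitrary kernels, pre-averaging, and bias corrections by realized quarticity.

**Theorem 3.1.** *Let $q\ge2$, $K\ge2$ and $0<\kappa\le1/6$. In either scheme, the infimum of $\mathcal R_q$ over polynomial plug-in estimators lies, for all large $n$, between two positive multiples of*

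$$\begin{cases}m^{-2(q-2)/(5q-4)},&2\le q\le4,\\ m^{-1/4},&q\ge4.\end{cases}$$

At $q=3$, for example, the best plug-in rate is $m^{-2/11}$, against $(\log m/m)^{1/4}$ for the adaptive estimator. A plug-in estimator misses a burst until $J^2hm$ is of order $h^{-1/2}$, far above the detection limit $\log m$.

The upper bound is attained by (5) with the linear filter

$$\tau=2k,\qquad F_i=\frac1k\sum_{j=i-k}^{i-1}\bar X_{j,k}, \tag{6}$$

for a suitable integer $k\le\sqrt m$. The same filter shows that the numerator of (1) suffers no loss.

**Proposition 3.2.** *Let $q>2$, and let $\hat\eta$ be given by (5) and (6) with $k=\lfloor\sqrt m\rfloor$. Then $\mathbb E[|\hat\eta-\eta|\wedge1]\le C(q,K)\,m^{-1/4}$ for all large $n$, uniformly under (A1) and, in the noisy scheme, (A2).*

## 4 Conclusions

When the drifts and the variance are bounded and $\gamma$ is bounded in $L^q$, the estimation of $R$ has three thresholds. Uniform consistency requires $q>2$, the usual rate requires $q>3$, and a polynomial plug-in estimator reaches that rate only if $q\ge4$. Each condition is also sufficient. For $2<q<4$, no deterministic tuning makes the FESL rate-optimal, whereas a filter with a data-driven gain is optimal.

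Theorem 3.1 does not cover truncated estimators, characteristic-function estimators, or tuning parameters computed from the same sample. We have not optimized constants or studied finite-sample performance.

## Appendix: Proofs

We write $x\lesssim y$ for $x\le Cy$. Constants $c,C>0$ may change from line to line and do not depend on $n$ or on the model. Throughout, $n$ is large, so $1/2\le m\Delta\le1$. BDG denotes the Burkholder–Davis–Gundy inequalities. We use three published results.

**Lemma A.1.** *The following hold with absolute constants.*

1. *(Lépingle 1976.) Let $M$ be a continuous martingale on $[0,1]$, and let $\mathcal V^3$ be the supremum of $\sum_j|M(s_{j+1})-M(s_j)|^3$ over all partitions. Then $\mathbb E\mathcal V^4\le C\,\mathbb E\langle M\rangle_1^2$.*
2. *(Fuk–Nagaev; see Nagaev 1979.) For independent centred $Y_j$ and $x>0$,*
$$\mathbb P\Big(\Big|\sum Y_j\Big|>x\Big)\le Cx^{-6}\sum\mathbb EY_j^6+2\exp\Big(-cx^2\Big/\sum\mathbb EY_j^2\Big).$$
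3. *(Carbery and Wright 2001.) If $f\ne0$ is a real polynomial of degree at most six in a standard Gaussian vector of any dimension, then $\mathbb P(|f|\le t\|f\|_2)\le Ct^{1/6}$ for $t>0$.*

### Proof of Theorem 2.1

Write $V=\sigma^2$, and take $a=b=0$, $p(0)=0$, $V(0)=1$. The noise is $N(0,\varsigma^2)$, with $\varsigma=0$ in the noise-free scheme and $\varsigma^2=1/2$ in the noisy scheme.

**Step 1: the models.** Let $\chi(t)=(1-2t)_+$ and $\rho=-\chi$. Let $\psi$ be Lipschitz with values in $[0,1]$, equal to one on $[7/8,9/8]$ and to zero outside $(3/4,5/4)$. On $[0,1/2]$, let $dV=\chi\,\psi(V)\,dZ$. Then $v=V(1/2)\in[3/4,5/4]$.

The event $E_0$ that $V$ stays in $[7/8,9/8]$ up to time $1/2$ has positive probability. On $E_0$ we have $\langle V\rangle_{1/2}=1/6$ and $\eta\le-1/7$. Nothing after time $1/2$ changes $\eta$, because $\rho=0$ there.

To build a burst, take a smooth odd function $\varphi\not\equiv0$ that vanishes on $[-1,1]$, with $|\varphi|\le1$ and $0\le\varphi'\le1$. For a Brownian motion $Z'$, put

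$$Y(t)=\int_0^t\sqrt{6u(1-u)}\,dZ'(u),\qquad S(t)=\mathbb E[\varphi(Y(1))\mid Y(t)].$$

Then $S$ is a martingale with $S(0)=0$ and $|S|\le1$. Its diffusion coefficient is $\sqrt{6t(1-t)}\,\mathbb E[\varphi'(Y(1))\mid Y(t)]$. This is continuous, at most 2, positive on $(0,1)$, and zero at both ends. Since $Y(1)$ is standard normal, $\mathbb P(S(1)=0)>2/3$. Hence, for some $c_0>0$, the event

$$\mathcal S=\{S(1)=0,\ \langle S\rangle_1\ge c_0\}$$

has probability at least $1/2$.

Place $k=\lfloor1/(3h)\rfloor$ adjacent blocks $I_1,\dots,I_k$ in $[1/2,1]$. Each consists of $n_0$ sampling intervals and has length $h=n_0/n$. A *burst of height* $J\le1/4$ on the block $[t,t+h]$ means that
$$V(t+hu)=V(t)+JS(u),\qquad 0\le u\le1,$$
where $S$ is driven by the rescaled increments of $Z$. After time $1/2$, $V$ is constant outside the bursts. A burst has $|\gamma|\le2J/\sqrt h$, so it contributes at most one to $\int|\gamma|^q\,dt$ if $4J^2\le h^\theta$.

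**Step 2: the information in a block.** Let $\mathcal H$ be generated by $(W,Z)$ on $[0,1/2]$, the increments of $W$ outside the blocks, and the noise at sampling times not interior to a block. Let $y_j\in\mathbb R^{n_0}$ be the vector of observed returns on $I_j$, with the two endpoint noises removed.

Given $\mathcal H$ and $V$, the $y_j$ are independent centred Gaussian vectors. If $V$ equals a constant $v'\in[3/4,5/4]$ on the block, the covariance is
$$\Sigma=(v'/n)\,\mathrm{Id}+\varsigma^2\mathsf L.$$
Here $\mathsf L$ is the Laplacian of a path with $n_0$ vertices. Its eigenvalues are $4\sin^2(\pi l/(2n_0))$, $0\le l<n_0$.

If instead $|V-v'|\le J$ on the block, the covariance is $\Sigma^{1/2}(\mathrm{Id}+\Gamma)\Sigma^{1/2}$, where $-\Gamma_0\preceq\Gamma\preceq\Gamma_0$ and $\Gamma_0=(J/n)\Sigma^{-1}$. Since $\operatorname{tr}[(\Gamma_0-\Gamma)(\Gamma_0+\Gamma)]\ge0$, we have $\|\Gamma\|_F\le\|\Gamma_0\|_F$. For $hm\ge1$, it follows in both schemes that

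$$\|\Gamma\|_{\rm op}\le\tfrac12,\qquad \|\Gamma\|_F^2\le J^2\sum_{l<n_0}\big(v'+4n\varsigma^2l^2/n_0^2\big)^{-2}\le\Lambda:=C_1J^2hm. \tag{7}$$

The likelihood ratio of the perturbed law to the unperturbed one has second moment, under the latter,

$$\det(\mathrm{Id}-\Gamma^2)^{-1/2}\le e^{\Lambda}. \tag{8}$$

**Step 3: one hidden burst.** Let $h\to0$ with $hm\ge1$, and let $J^2=\delta h^\theta$ for a fixed $\delta\le1/16$. Let $\mathbb P_0$ have no burst, and let $\mathbb P_j$ have one burst on $I_j$. All these models satisfy (A1), and $\mathrm{IV},\mathrm{VV}\ge\kappa$ on $E_0$.

Under $\mathbb P_0$, $R$ equals an $\mathcal H$-measurable variable $R_0$, which lies in $[-1,-c]$ on $E_0$. Under $\mathbb P_j$, on $E_0\cap\mathcal S$, the burst raises VV by at least $c_0J^2$. It changes IV by at most $Jh=o(J^2)$. Hence $R\ge R_0+2c_1J^2$ there, for some $c_1>0$. We take $c_1$ so small that $R_0+c_1J^2<0$ on $E_0$.

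Put $\mathcal T=\{\hat R<R_0+c_1J^2\}$. Suppose that, on $E_0$ and for every path $S$ in $\mathcal S$,

$$\Big|\frac1k\sum_{j=1}^k\mathbb P_j(\mathcal T\mid\mathcal H,S)-\mathbb P_0(\mathcal T\mid\mathcal H)\Big|\le\frac12. \tag{9}$$

Since $S$ is independent of $\mathcal H$, integration gives

$$\mathbb P_0(E_0\setminus\mathcal T)+\frac1k\sum_j\mathbb P_j(E_0\cap\mathcal S\cap\mathcal T)\ge\tfrac14\mathbb P(E_0).$$

On each of these events the loss is at least $c_1J^2$. Thus **(9) implies $\mathcal R_q(\hat R)\gtrsim h^\theta$.**

We now describe the conditional laws in (9). On $\mathcal S$, the variance returns to $v$. The observations are therefore the same $\mathcal H$-measurable affine function of $x=(\Sigma^{-1/2}y_j)_{j\le k}$ in all the models. Under $\mathbb P_0$, $x$ is standard Gaussian. Under $\mathbb P_j$ it has the law of $x^{(j)}$, which is a standard Gaussian vector with its $j$-th block multiplied by $(\mathrm{Id}+\Gamma)^{1/2}$. The matrix $\Gamma$ depends on $v$ and $S$, but not on $j$.

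For $q\le3$, choose $h\asymp(\log m/m)^{1/(1+\theta)}$. Then $\Lambda\le C\delta\log m$ and $k\ge\sqrt m$. We use the usual second-moment argument for a signal at an unknown location (Ingster and Suslina 2003). The $k$ likelihood ratios are independent under $\mathbb P_0$ given $\mathcal H$. By (8), the $\chi^2$-divergence of their mixture is at most $e^\Lambda/k$. This tends to zero for small $\delta$, so (9) holds for every estimator. Finally, $h^\theta\asymp r_m(q)$.

**Step 4: the bound $m^{-1/4}$ for every $q$.** Take $h\asymp m^{-1/2}$ and $J^2=h/64$. Toss an independent fair coin for each block. Run a burst if the coin shows heads and $V$ starts the block in $[3/4,5/4]$. Then $|\gamma|\le1$ and $V\in[1/2,3/2]$, so (A1) holds.

Let $E_1$ be the part of $E_0$ on which $|V-v|\le1/8$ at all block endpoints. Conditionally on the coins, Doob's inequality gives
$$\mathbb P(E_1\mid E_0)\ge1-64kJ^2\ge2/3.$$

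Let $\mathcal D$ be generated by $\mathcal H$, the endpoint values of $V$, and the $y_j$. The observations and $E_1$ are $\mathcal D$-measurable. The endpoint values form a Markov chain, and each block uses fresh randomness. The paths of $V$ on different blocks are therefore independent given $\mathcal D$.

Take a conditionally independent copy of $V$, and mark its functionals by primes. On $E_1$ the denominators in (1) are bounded above and below, so

$$2\mathcal R_q(\hat R)\ge\mathbb E\big[|R-R'|\mathbf 1_{E_1}\big]\ge c\,\mathbb E\big[|\mathrm{VV}-\mathrm{VV}'|\mathbf 1_{E_1}\big]-C\,\mathbb E|\mathrm{IV}-\mathrm{IV}'|.$$

By conditional independence, the last expectation is at most $2Jh\sqrt k\lesssim h$. Also $\mathrm{VV}-\mathrm{VV}'=\sum_jD_j$, where the block contributions $D_j$ are conditionally independent and symmetric. The Khintchine and Cauchy–Schwarz inequalities give

$$\mathbb E\big[|\mathrm{VV}-\mathrm{VV}'|\mathbf 1_{E_1}\big]\gtrsim k^{-1/2}\sum_j\mathbb E\big[|D_j|\mathbf 1_{E_1}\big].$$

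With probability at least $\mathbb P(E_0)/3$, the event $E_1$ occurs and $V$ has equal values at both ends of $I_j$. Condition on $\mathcal H$ and on such endpoint values. For block $j$, the cases "tails" and "heads and $\mathcal S$" then each have probability at least $1/4$.

Let $\mu_0,\mu_1$ be the laws of $y_j$ in these two cases, and let $\ell=d\mu_1/d\mu_0$. By (8) and Jensen's inequality, $\int\ell^2d\mu_0\le e^\Lambda\le C$. Since $\ell^2=(\ell\wedge1)\cdot\ell(\ell\vee1)$, Cauchy–Schwarz gives $\int(\ell\wedge1)\,d\mu_0\ge1/(1+C)$.

Let $\pi_0,\pi_1$ be the probabilities of the two cases given $\mathcal D$. By Bayes' formula, $\pi_0\wedge\pi_1$ has conditional mean at least $\frac14\int(\ell\wedge1)\,d\mu_0$. Moreover,
$$\mathbb E[|D_j|\mid\mathcal D]\ge c_0J^2(\pi_0\wedge\pi_1)^2.$$
Thus $\mathbb E[|D_j|\mathbf 1_{E_1}]\gtrsim J^2$, and
$$\mathcal R_q(\hat R)\ge c\sqrt k\,J^2-Ch\gtrsim m^{-1/4}.\qquad\square$$

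### Proof of Proposition 2.3

Put $\mathcal I=\int_{t_\tau}^{t_m}e^2(1+g^2)\,dt$. For any filter, (3), the martingale isometries and Cauchy–Schwarz give

$$\mathbb E(\hat Q-\langle U\rangle_1)^2\lesssim\mathbb E\Big[\langle U\rangle_{t_\tau}^2+\Big(\int_{t_m}^1g^2dt\Big)^2+e_\tau^4+e_m^4+\sum_iu_i^2+\mathcal I\Big]. \tag{10}$$

The restriction on $\lambda$ implies

$$k_-\Delta x^4\lesssim\sqrt\Delta\,H(x)\qquad(0\le x\le\lambda). \tag{11}$$

Since $1-t_m<\Delta$, splitting $g$ at $\lambda$ bounds the second term of (10) by $C\mathcal E$. We treat the others in five steps.

**Step 1: deterministic inequalities.** For neighbouring elements of $\mathcal K$ we have $\sqrt2\,\varepsilon_{2k}\le\varepsilon_k\le2\varepsilon_{2k}$. Hence $k(x/2)\le4k(x)$. The function

$$\Psi(x)=x^4/k(x)$$

is nondecreasing in $|x|$ and satisfies $\Psi(2x)\le64\Psi(x)$. Thus $\Psi(x+y)\lesssim\Psi(x)+\Psi(y)$. Take $A\ge1$. Then $1/k(x)\le x^2$ whenever $|x|\ge\varepsilon_{k_+}$, so

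$$\Psi(\varepsilon_k)=\frac{\varepsilon_k^4}k,\qquad \Psi(x)\le\min\Big(\frac{x^4}{k_-},\ \frac{x^4}{k_+}+x^6\Big),\qquad \frac{x^2}{k(x)^2}\le\Psi(x)+Cm^{-3/2}. \tag{12}$$

Next, for $x\ge0$,

$$\sum_{k\in\mathcal K}\min(k\Delta x^4,\varepsilon_k^2x^2)\lesssim\sqrt\Delta\,H(x). \tag{13}$$

Indeed, put $y=k_+/k\in\{1,2,4,\dots\}$. The two entries of the minimum are at most constant multiples of $\sqrt\Delta\,x^4/y$ and $\sqrt\Delta\,x^2y(1+\log y)$. Use the first when $y\ge x/\sqrt{\log(\mathrm e+x)}$ and the second otherwise, and sum the geometric series.

Finally, for $z\in\mathbb R$, $0\le x\le\lambda$ and $0<\delta<1$,

$$z^2x^2\le\delta\,\Psi(z)/\Delta+C_\delta\sqrt\Delta\,H(x). \tag{14}$$

To see this, put $k=k(z)$. Then $z^2x^2\le\delta\Psi(z)/\Delta+k\Delta x^4/(4\delta)$. If $k=k_-$, apply (11). Otherwise $|z|\le2\varepsilon_k$, so also $z^2x^2\le4\varepsilon_k^2x^2$, and (13) applies.

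**Step 2: oscillations.** For $k\in\mathcal K$, divide $[0,t_m]$ into consecutive intervals $I_{k,j}$ of length $k\Delta$, the last possibly shorter. Let $\omega_{k,j}$ be the oscillation of $U$ on $I_{k,j}$, and put

$$\Xi=m^{-1/2}+\sum_{k\in\mathcal K}\varepsilon_k^4\,\#\{j:\omega_{k,j}>\varepsilon_k/2\}+\sum_j\omega_{k_-,j}^4.$$

We claim that $\mathbb E\Xi\lesssim\mathcal E$. Split $U-U(0)$ into its drift, $M'=\int\mathbf 1_{\{g\le\lambda\}}dM$ and $M''=M-M'$. If $\omega_{k,j}>\varepsilon_k/2$, one of these three parts oscillates by more than $\varepsilon_k/6$ on $I_{k,j}$.

The drift oscillates by at most $Bk\Delta\le B/k\le\varepsilon_k/6$, provided $A\ge6B$. Its contribution to the last sum in $\Xi$ is $O(m^{-1/2})$.

Split $M'$ again according to whether $g\le\varepsilon_k/\sqrt{k\Delta}$. Apply the Markov and BDG inequalities, with fourth moments on this part and second moments on the other. This gives

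$$\varepsilon_k^4\,\mathbb P\big(\operatorname{osc}_{I_{k,j}}M'>\varepsilon_k/6\big)\lesssim\mathbb E\int_{I_{k,j}}\min(k\Delta g^4,\varepsilon_k^2g^2)\mathbf 1_{\{g\le\lambda\}}dt.$$

By (13), the sum over $j$ and $k$ is $O(\mathcal E)$. The contribution of $M'$ to the last sum in $\Xi$ is $O(\mathcal E)$ by BDG and (11).

Let $\mathcal V$ be the variation norm of $M''$ from Lemma A.1(1). At most $(6\mathcal V/\varepsilon_k)^3$ intervals of level $k$ carry an oscillation of $M''$ above $\varepsilon_k/6$. None does unless $\varepsilon_k<6\mathcal V$. The contribution of $M''$ to the first sum is therefore at most
$$C\mathcal V^3\sum_{\varepsilon_k<6\mathcal V}\varepsilon_k\lesssim\mathcal V^4.$$
Its contribution to the last sum is also $O(\mathcal V^4)$. Lemma A.1(1) proves the claim.

Let $o_i(k)$ be the oscillation of $U$ on $[(t_i-k\Delta)_+,t_i]$. Let $o(k)$ be its largest oscillation on a subinterval of $[0,t_m]$ of length $k\Delta$. Put

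$$O_i=\min_{k\in\mathcal K}\big(o_i(k)+\varepsilon_k\big),\qquad O_*=\min_{k\in\mathcal K}\big(o(k)+\varepsilon_k\big)\ge O_i.$$

Consider the smallest $k$ with $o_i(k)>\varepsilon_k$. If there is none, $O_i\le2\varepsilon_{k_+}$. If it is $k_-$, then $O_i\le2o_i(k_-)$. Otherwise $O_i\le2\varepsilon_{k/2}\le4\varepsilon_k$. The same alternatives hold for $O_*$.

A window of length $k\Delta$ is covered by two adjacent intervals $I_{k,j}$, and each interval is used by at most $3k$ indices $i$. With (12) and $m\Psi(\varepsilon_{k_+})\lesssim m^{-1/2}$, we obtain

$$O_*^4+\sum_i\Psi(O_i)\lesssim\Xi. \tag{15}$$

**Step 3: the pilot.** Define

$$N_i=\max_{k\in\mathcal K,\,k\le i}\Big(\Big|\frac1k\sum_{j=i-k}^{i-1}(\beta_j+\xi_j)\Big|-\varepsilon_k\Big)_+,\qquad N_*=\max_iN_i.$$

By (A3), $\mathbb E[e^{t\xi_j}\mid\mathcal G_{t_j}]\le e^{Ct^2}$ for $|t|\le c$. So an average of $k$ consecutive $\xi_j$ exceeds $x$ in absolute value with probability at most $2e^{-ck(x\wedge x^2)}$.

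We have $|\beta_j|\le\varepsilon_k/2$ and $1+\log(k_+/k)\le k$. For $A$ large, the $k$-th term in $N_i$ therefore exceeds $x$ with probability at most
$$2(k/k_+)^5e^{-ck(x\wedge x^2)/2}.$$
Its eighth moment is $O((k/k_+)^5k^{-4})$. Summing over $k$ gives $\mathbb EN_i^8\lesssim m^{-2}$. By Hölder's inequality and (12),

$$\mathbb EN_*^4+\mathbb E\sum_i\Psi(N_i)\lesssim m^{-1/2}. \tag{16}$$

Note that $|\bar X_{i,k}-U(t_i)|\le o_i(k)+\varepsilon_k+N_i$. After the projection at level $k$, the pilot is thus within $o_i(k)+2\varepsilon_k+N_i$ of $U(t_i)$. Every later interval contains a point within $o_i(k)+N_i$ of $U(t_i)$. A projection moves towards that point without passing it, so the bound persists.

Optimize over $k\le k_i$, using $k_i$ when the minimizer in $O_i$ is larger. The pilot error $d_i=L_i-U(t_i)$ then satisfies

$$|d_i|\le2O_i+2\varepsilon_{k_i}+N_i. \tag{17}$$

**Step 4: the start.** We show that

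$$\operatorname{osc}_{[0,t_\tau]}U+\varepsilon_{k_\tau}\lesssim O_*+N_*. \tag{18}$$

Let $k$ attain the minimum in $O_*$. If $k\ge\tau$, the oscillation is at most $o(k)$. Otherwise the definition of $\tau$ gives
$$|U(t_i)-U(t_k)|\le5\varepsilon_k+2o(k)+2N_*\qquad(k\le i<\tau).$$
Every point of $[0,t_\tau]$ lies within $k\Delta$ of one of these $t_i$. This bounds the oscillation.

If $\tau=k_+$, then $\varepsilon_{k_\tau}\le O_*$. Otherwise some $k'\le k_\tau$ triggers the start, and
$$3\varepsilon_{k'}<\operatorname{osc}_{[0,t_\tau]}U+2\varepsilon_{k'}+2N_*.$$
Since $\varepsilon_{k_\tau}\le\varepsilon_{k'}$, (18) follows.

Each value $k<k_+$ is taken by $k_i$ for $k$ indices $i$. Hence $\sum_{i\ge\tau}\Psi(\varepsilon_{k_i})\lesssim\varepsilon_{k_\tau}^4+m^{-1/2}$. By BDG,
$$\mathbb E\langle U\rangle_{t_\tau}^2\lesssim\mathbb E(\operatorname{osc}_{[0,t_\tau]}U)^4+m^{-2}.$$
Since $e_\tau=-d_\tau$, the bounds (15)–(18) give

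$$\mathbb E\Big[\langle U\rangle_{t_\tau}^2+e_\tau^4+\sum_{i=\tau}^{m-1}\Psi(d_i)\Big]\lesssim\mathcal E. \tag{19}$$

**Step 5: the filter.** We have $u_i=(e_i+d_i)/k(e_i+d_i)$, and we claim that

$$(e_i-u_i)^4\le e_i^4-\tfrac18\Psi(e_i)+C\Psi(d_i). \tag{20}$$

If $|d_i|<|e_i|/2$, then $1/(8k(e_i))\le u_i/e_i\le1$, which gives (20). Otherwise $|e_i|\le2|d_i|$ and $|u_i|\lesssim|d_i|/k(d_i)$. In that case both $\Psi(e_i)$ and $|(e_i-u_i)^4-e_i^4|$ are $O(\Psi(d_i))$.

Let $e_*$ be the larger of $|e_\tau|$ and $\sup_{t_\tau<t\le t_m}|e(t)|$, and put

$$D=\mathbb E\Big[e_*^4+\sum_{i=\tau}^{m-1}\Psi(e_i)\Big].$$

This is finite, because every $F_i$ lies in the convex hull of the $X_j$. Itô's formula and (20) yield, for $t_\tau<t\le t_m$,

$$e(t)^4+\frac18\sum_{t_\tau\le t_i<t}\Psi(e_i)\le e_\tau^4+C\sum_{i=\tau}^{m-1}\Psi(d_i)+4\int_{t_\tau}^te^3dU+6\int_{t_\tau}^te^2g^2\,du.$$

By BDG and Cauchy–Schwarz, the expected supremum of $|\int e^3dU|$ is at most $C\,\mathbb E[e_*^2\mathcal I^{1/2}]\le C(D\,\mathbb E\mathcal I)^{1/2}$. Together with (19), this gives

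$$D\lesssim\mathcal E+\mathbb E\mathcal I. \tag{21}$$

In the other direction, apply (14) with $x=1$ and with $x=g\mathbf 1_{\{g\le\lambda\}}$:

$$\mathcal I\le e_*^2\int_0^1g^2\mathbf 1_{\{g>\lambda\}}dt+\frac{2\delta}\Delta\int_{t_\tau}^{t_m}\Psi(e)\,dt+C_\delta\sqrt\Delta\Big(1+\int_0^1H(g)\mathbf 1_{\{g\le\lambda\}}dt\Big).$$

On $(t_i,t_{i+1}]\subset I_{k_-,j}$ we have $|e(t)|\le2|e_i|+|d_i|+\omega_{k_-,j}$. By (12),
$$\Delta^{-1}\int_{t_\tau}^{t_m}\Psi(e)\,dt\lesssim\sum_i\Psi(e_i)+\sum_i\Psi(d_i)+\Xi.$$
Young's inequality on the first term in the bound for $\mathcal I$ now gives $\mathbb E\mathcal I\le C\delta D+C_\delta\mathcal E$. For small $\delta$, (21) implies $D+\mathbb E\mathcal I\lesssim\mathcal E$.

Finally, (12) gives $\sum u_i^2\lesssim m^{-1/2}+\sum\Psi(e_i)+\sum\Psi(d_i)$. All terms in (10) are therefore $O(\mathcal E)$. $\square$

### Proof of Theorem 2.4

**Step 1: verification of (A3).** Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the $\zeta_j$ with $j/n\le t$. In the noisy scheme, the noise enters the proxies through

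$$\nu_i=\sum_{j=1}^{s-1}(w_j-w_{j+1})\zeta_{is+j},\qquad \nu_i'=\frac1s\sum_{j=1}^s(\zeta_{is+j}-\mathbb E\zeta_0),$$

and through the constant $\mathbb E\zeta_0$. Both sums are centred and independent of $\mathcal G_{t_i}\vee\mathcal F_1$. Their coefficients are $O(s^{-1/2})$. By Lemma A.1(2), their tails are at most $2e^{-cx^2}+Cn^{-1}x^{-6}$.

For the analysis only, replace each sum by zero when its absolute value exceeds $\sqrt{c^{-1}\log n}$. The probability that any proxy changes is $O(m/n)=O(1/m)$, which is negligible because the loss is bounded. Below the truncation level, $n^{-1}\le e^{-cx^2}$. The truncated variables are therefore uniformly sub-Gaussian, and their laws do not depend on $i$. In the noise-free scheme, put $\nu_i=\nu_i'=0$.

Let $w(t)$ be the step function on $[t_i,t_{i+1}]$ with values $w_j$, so that $\int w^2dt=1$. Then

$$X_i^\sigma=\Big(\int w\sigma\,dW+\int wa\,dt+\nu_i\Big)^2.$$

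The first integral has quadratic variation at most $K$, so it is conditionally centred and sub-Gaussian. The second is at most $K\sqrt\Delta$ in absolute value. Also $|\mathbb E[\sigma^2(t)\mid\mathcal G_{t_i}]-\sigma^2(t_i)|\le K\Delta$ on this interval. Thus $X_i^\sigma$ has a uniformly bounded conditional exponential moment, and

$$\mathbb E[X_i^\sigma\mid\mathcal G_{t_i}]=\sigma^2(t_i)+\mathbb E\nu_0^2+O(\sqrt\Delta).$$

Similarly, $X_i^p-p(t_i)$ is conditionally sub-Gaussian with conditional mean $\mathbb E\zeta_0+\mathbb E\nu_0'+O(\Delta)$.

Hence (A3) holds for $X^\sigma$, $X^p$ and their sum, with $B=B(K)$. Up to additive constants, $U$ is $\sigma^2$, $p$ or $p+\sigma^2$. In each case $g\le|\sigma|+|\gamma|$, so $\int g^qdt\lesssim1$.

**Step 2: the rates.** We have $\int g^2\mathbf 1_{\{g>\lambda\}}dt\lesssim\lambda^{2-q}$.

If $q>3$, then $H(g)\lesssim1+g^q$, and $\lambda=m^{1/4}$ gives $\mathcal E\lesssim m^{-1/2}$.

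If $2<q\le3$, take $\lambda=(m/\log m)^{1/(2q-2)}$, which is admissible for large $m$. Then

$$\mathcal E\lesssim\sqrt{\log m/m}\;\lambda^{3-q}+\lambda^{4-2q}=2\,r_m(q)^2.$$

For $q=2$ there is nothing to prove, since the loss is at most one.

On $\{\mathrm{IV}\ge\kappa,\mathrm{VV}\ge\kappa\}$, the loss is at most a constant times the sum of the three estimation errors. This follows from the mean value theorem if that sum is at most $\kappa/2$, and from the boundedness of the loss otherwise. Proposition 2.3 completes the proof. $\square$

### Proof of Theorem 3.1

The lower bound rests on the next lemma. Combining influences with anti-concentration is a known method for polynomial threshold functions (Diakonikolas et al. 2014). Applied to a general polynomial of degree six, it would require $\Lambda^3\ll k$ here.

To reach $\Lambda^2\ll k$, we use the fact that a sum of few products of forms is singular wherever all the factors vanish. This observation is familiar from work on the strength of polynomials (see Ananyan and Hochster 2020).

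**Lemma A.2.** *There are absolute constants $\delta_0\in(0,1)$ and $k_0$ with the following property. Let $x=(x_1,\dots,x_k)$ be standard Gaussian with $k\ge k_0$ blocks of equal size. Let $\Gamma$ be symmetric, with $\|\Gamma\|_{\rm op}\le1/2$ and $\|\Gamma\|_F^2\le\Lambda$, where $1\le\Lambda^2\le\delta_0k$. Obtain $x^{(j)}$ from $x$ by replacing $x_j$ with $(\mathrm{Id}+\Gamma)^{1/2}x_j$. Let $f$ be a real polynomial of degree at most five, or let $f=f_3^2-zf_2f_4$ with $z\in\mathbb R$ and real polynomials $f_r$ of degree at most $r$. Then*

$$\frac1k\sum_{j=1}^k\mathbb P\big(\operatorname{sign}f(x^{(j)})\ne\operatorname{sign}f(x)\big)\le\frac18.$$

*Proof.* We may assume $\mathbb Ef^2=1$. Expand $f=\sum_{r\le6}\langle G_r,\mathrm{He}_r(x)\rangle$ in Hermite tensors. The $G_r$ are symmetric, and $\sum r!\|G_r\|^2=1$ in the Hilbert–Schmidt norm.

For a set $\mathcal B$ of blocks, let $G_r^{\mathcal B}$ retain the entries whose indices meet exactly the blocks in $\mathcal B$. Put
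$$\iota_j=\sum_r\sum_{\mathcal B\ni j}\|G_r^{\mathcal B}\|^2.$$
Then $\sum_j\iota_j\le6$.

Write $x^{(j)}=Tx$. Then $T^2=\mathrm{Id}+\Gamma_j$, where $\Gamma_j$ is $\Gamma$ placed in block $j$. Compare coefficients in

$$e^{\langle u,Tx\rangle-|u|^2/2}=e^{\langle u,\Gamma_ju\rangle/2}\,e^{\langle Tu,x\rangle-|Tu|^2/2}.$$

For a symmetric tensor $G$ of order $r$, this gives

$$\langle G,\mathrm{He}_r(Tx)\rangle=\sum_{l\le r/2}\frac{r!}{2^l\,l!\,(r-2l)!}\big\langle G,\ \Gamma_j^{\otimes l}\otimes T^{\otimes(r-2l)}\mathrm{He}_{r-2l}(x)\big\rangle.$$

The $l$-th term has $L^2$ norm at most $C\Lambda^{l/2}\|G\|$. Only the parts with $j\in\mathcal B$ are affected by $T$, and $l=3$ occurs only for $r=6$. Therefore

$$\mathbb E\big(f(x^{(j)})-f(x)\big)^2\le C\Lambda^2\iota_j+2\alpha_j^2,\qquad \alpha_j=15\langle G_6,\Gamma_j^{\otimes3}\rangle. \tag{22}$$

If $\deg f\le5$, then $\alpha_j=0$. Otherwise the homogeneous part of degree six is

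$$\Phi(x)=\langle G_6,x^{\otimes6}\rangle=(f_3^\circ)^2-zf_2^\circ f_4^\circ,$$

where $f_r^\circ$ is the homogeneous part of degree $r$ of $f_r$.

Let $\mathbf z_j$ be the complex vector $\Gamma^{1/2}x_j$ placed in block $j$, where the square root is taken in a real orthonormal eigenbasis. The $\mathbf z_j$ are independent, with $\mathbb E\mathbf z_j\mathbf z_j^\top=\Gamma_j$ and $\mathbb E\mathbf z_j\bar{\mathbf z}_j^\top=|\Gamma_j|$. Wick's formula gives $\mathbb E\Phi(\mathbf z_j)=\alpha_j$. Applying Lemma A.1(3) to the real part yields

$$\mathbb P\big(|\Phi(\mathbf z_j)|\ge c|\alpha_j|\big)\ge\tfrac12. \tag{23}$$

Fix a set $\mathcal Q$ of four blocks. For $t\in\mathbb C^{\mathcal Q}$, write

$$\Phi\Big(\sum_{j\in\mathcal Q}t_j\mathbf z_j\Big)=\sum_{j\in\mathcal Q}\Phi(\mathbf z_j)\,t_j^6+\sum_\mu b_\mu t^\mu, \tag{24}$$

where $t^\mu$ runs over the monomials of degree six involving at least two variables.

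Three forms of positive degree on $\mathbb C^4$ have a common nonzero root. Choose one for the restrictions of $f_2^\circ,f_3^\circ,f_4^\circ$, normalized by $\max_j|t_j|=1$. By the product rule, the gradient of (24) vanishes there. The derivative in a coordinate with $|t_j|=1$ shows that

$$\min_{j\in\mathcal Q}|\Phi(\mathbf z_j)|\le\sum_\mu|b_\mu|.$$

Let $\mathcal B$ be the support of $\mu$. By Wick's formula, $\mathbb E|b_\mu|^2$ is a sum of boundedly many terms. Each pairs $G_6^{\mathcal B}\otimes G_6^{\mathcal B}$ with a tensor product of six matrices of Frobenius norm at most $\sqrt\Lambda$. By Cauchy–Schwarz, $\mathbb E|b_\mu|^2\le C\Lambda^3\|G_6^{\mathcal B}\|^2$. Independence and (23) now give

$$\min_{j\in\mathcal Q}\alpha_j^2\le C\Lambda^3\sum_{\mathcal B\subset\mathcal Q,\ |\mathcal B|\ge2}\|G_6^{\mathcal B}\|^2.$$

Let $\epsilon\in(0,1)$ and $\epsilon k\ge4$. Sum this inequality over all four-element subsets of the $\lceil\epsilon k\rceil$ indices with the largest $|\alpha_j|$. There are at least $c(\epsilon k)^4$ such subsets, and each $\mathcal B$ lies in at most $k^2$ of them. All remaining indices therefore satisfy $\alpha_j^2\le C_\epsilon\Lambda^3/k^2$.

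Also $\iota_j\le6/(\epsilon k)$ for all but $\epsilon k$ indices. Outside a set of at most $3\epsilon k$ indices, (22) is thus at most
$$C_\epsilon(\Lambda^2/k+\Lambda^3/k^2)\le2C_\epsilon\delta_0.$$

By Lemma A.1(3) and Chebyshev's inequality, the average in the statement is at most $3\epsilon+Ct^{1/6}+2C_\epsilon\delta_0/t^2$ for every $t>0$. Choose $\epsilon$, then $t$, then $\delta_0$ small. $\square$

**Lower bound.** For $q\ge4$, Theorem 2.1 applies. For $2\le q<4$, return to Step 3 of its proof and take $h\asymp m^{-2/(3+2\theta)}$. By (7),

$$\Lambda=C_1\delta h^{1+\theta}m\asymp\delta h^{-1/2}\asymp\delta\sqrt k.$$

Lemma A.2 therefore applies for small fixed $\delta$ and large $n$.

Given $\mathcal H$, the statistics $f_2,f_3,f_4$ are polynomials in $x$ of degrees at most $2,3,4$. On $E_0$, with $z=(R_0+c_1J^2)^2$,

$$\mathcal T=\{f_2f_4>0,\ f_3<0,\ f_3^2-zf_2f_4>0\}.$$

This event is determined by the signs of $f_2$, $f_3$, $f_4$ and $f_3^2-zf_2f_4$. Four applications of Lemma A.2 give (9). Hence
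$$\mathcal R_q(\hat R)\gtrsim h^\theta\asymp m^{-2(q-2)/(5q-4)},$$
uniformly over the polynomials.

**Upper bound.** With the filter (6), $\hat Q$ is a quadratic form. So $\hat Q(X^p)$, $\hat\eta$ and $\hat Q(X^\sigma)$ have degrees at most $2$, $3$ and $4$ in the prices. The case $q=2$ is trivial, and $q>4$ reduces to $q=4$. By the proof of Theorem 2.4, it suffices to bound (10) under (A3) when $\int g^qdt\lesssim1$ and $2<q\le4$.

Let $k\le\sqrt m$ and $h=k\Delta$. For $t\ge2h$, let $\varpi(t)$ be the oscillation of $M$ on $[t-2h,t]$, and put $v(t)=\int_{t-2h}^tg^2du$. The filter averages earlier proxies with weights at most $1/k$, and $u_i=(\bar X_{i,k}-\bar X_{i-k,k})/k$. Consequently,

$$|e(t)|\le\varpi(t)+\mathrm{rem},\qquad |e_i|+k|u_i|\le2\varpi(t_i)+\mathrm{rem}. \tag{25}$$

Each remainder collects the drift and averages of $\beta_j+\xi_j$. It is $O(k^{-1/2})$ in every $L^r$, $r<\infty$.

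The Hölder and Jensen inequalities give $v(t)\lesssim h^\theta$, $\int v^{q/2}dt\lesssim h^{q/2}$ and $\sum_iv(t_i)\lesssim k$. Since $1/\theta\ge q/2$, the first two bounds imply $\int v^{1/\theta}dt\lesssim h^2$. By Hölder's inequality, (25) and BDG,

$$\mathbb E\mathcal I\lesssim\Big(\mathbb E\int|e|^{2/\theta}dt\Big)^\theta\lesssim h^{2\theta}+\frac1k,\qquad \mathbb E\sum_iu_i^2\lesssim\frac1k+\frac m{k^3}.$$

The other terms in (10) are $O(h^{2\theta}+k^{-2})$. Since $1/k\le m/k^3$,

$$\mathbb E(\hat Q-\langle U\rangle_1)^2\lesssim(k/m)^{2\theta}+m/k^3.$$

The choice $k=\lfloor m^{(1+2\theta)/(3+2\theta)}\rfloor\le\sqrt m$ gives the stated rate. $\square$

### Proof of Proposition 3.2

Use the reduction to (A3) from the proof of Theorem 2.4. Unprimed quantities refer to $X^\sigma$ and primed ones to $X^p$. The filter is linear, so polarizing (3) gives

$$\hat\eta-\int_{t_\tau}^{t_m}d\langle p,\sigma^2\rangle=e_\tau e'_\tau-e_me'_m+\sum_i\big[u_i(\beta_i'+\xi_i')+u_i'(\beta_i+\xi_i)\big]+\int_{t_\tau}^{t_m}(e\,dp+e'\,d\sigma^2).$$

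Take $k=\lfloor\sqrt m\rfloor$. Since $\sigma$ and $\int\gamma^2dt$ are bounded, (25) and BDG show that $e'(t)$ and $e_i'$ are $O(m^{-1/4})$ in every $L^r$, $r<\infty$. They also give

$$\|e_i\|_4\lesssim1,\qquad \mathbb E\int e^2dt+\mathbb E\sum_i(u_i^2+u_i'^2)\lesssim m^{-1/2}.$$

Because $q>2$, Hölder's inequality gives $\mathbb E\int e'^2(1+\gamma^2)\,dt\lesssim m^{-1/2}$. The right-hand side of the polarized identity is thus $O(m^{-1/4})$ in $L^2$.

The two omitted time intervals have total length $O(m^{-1/2})$. By Cauchy–Schwarz, they contribute $O(m^{-1/4})$ to $\eta$. $\square$

## References

Aït-Sahalia, Y. and Jacod, J. (2014). *High-Frequency Financial Econometrics*. Princeton University Press.

Ananyan, T. and Hochster, M. (2020). Small subalgebras of polynomial rings and Stillman's conjecture. *J. Amer. Math. Soc.* 33.

Cai, T. T. and Low, M. G. (2005). Nonquadratic estimators of a quadratic functional. *Ann. Statist.* 33.

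Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

Christensen, K., Oomen, R. and Podolskij, M. (2014). Fact or friction: jumps at ultra high frequency. *J. Financial Econ.* 114.

Curato, I. V. and Sanfelici, S. (2022). Stochastic leverage effect in high-frequency data: a Fourier based analysis. *Econometrics and Statistics* 23. arXiv:1910.06660.

Diakonikolas, I., Raghavendra, P., Servedio, R. and Tan, L.-Y. (2014). Average sensitivity and noise sensitivity of polynomial threshold functions. *SIAM J. Comput.* 43.

Hoffmann, M. (2002). Rate of convergence for parametric estimation in a stochastic volatility model. *Stochastic Process. Appl.* 97.

Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kutoyants, Y. A. (2020). Volatility estimation of hidden Markov processes and adaptive filtration. arXiv:2010.07603.

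Lépingle, D. (1976). La variation d'ordre $p$ des semi-martingales. *Z. Wahrsch. Verw. Gebiete* 36.

Lepski, O., Mammen, E. and Spokoiny, V. (1997). Optimal spatial adaptation to inhomogeneous smoothness. *Ann. Statist.* 25.

Li, Y., Liu, G. and Zhang, Z. (2022). Volatility of volatility: estimation and tests based on noisy high frequency data with jumps. *J. Econometrics* 229.

Liu, Y. (2026). Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542.

Mancino, M. E. and Toscano, G. (2022). Rate-efficient asymptotic normality for the Fourier estimator of the leverage process. *Stat. Interface* 15.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Ann. Probab.* 7.

Reiß, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.* 39.

Toscano, G., Livieri, G., Mancino, M. E. and Marmi, S. (2022). Volatility of volatility estimation: central limit theorems for the Fourier transform estimator and empirical study of the daily time series stylized facts. arXiv:2112.14529.

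Vetter, M. (2015). Estimation of integrated volatility of volatility with applications to goodness-of-fit testing. *Bernoulli* 21.

Wang, C. D. and Mykland, P. A. (2014). The estimation of leverage effect with high-frequency data. *J. Amer. Statist. Assoc.* 109.

Xiong, Z., Chen, Z. and Wang, C. D. (2025). When does averaging across scales work? Estimating the leverage effect under dependent noise. arXiv:2505.08654.
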